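\documentclass[aps,prl,onecolumn,amssymb,amsmath,amsfonts]{revtex4-1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A density criterion for universality at almost all levels of $\beta$-ensembles with arbitrary weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ levels with joint law proportional to $\prod_{i<j}|x_i-x_j|^\beta\prod_i\nu_N(\dd x_i)$, where $\beta>0$ is fixed and $\nu_N$ is an arbitrary measure, possibly singular or discrete. We prove that the spectrum, in units of the local mean spacing, converges to the $\Sine$ process if and only if the exact mean level density is asymptotically constant, in the weak sense, on the scale of one spacing. Both properties are understood outside a vanishing fraction of the spectrum. When they hold, the ratios of consecutive spacings follow the same law as in the Gaussian ensembles at all but $o(N)$ indices. The criterion is stable under perturbations of relative entropy $o(N)$. As an application, the universal ratio law is obtained for every weight made of $o(N)$ log-concave pieces.
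\end{abstract}

\maketitle

Random matrix theory separates a spectrum into a mean density, which depends on the system, and fluctuations, which should depend only on the Dyson index $\beta$ \cite{mehta}. The ratio of consecutive spacings, proposed by Oganesyan and Huse \cite{OH}, takes advantage of this separation: a density which changes little from one level to the next cancels in the ratio, and no unfolding is needed. Atas, Bogomolny, Giraud and Roux \cite{ABGR} obtained accurate formulas for its distribution $P(r)$ in the Gaussian ensembles. These formulas are now applied to spectra with all kinds of densities.

The cancellation alone does not show that $P(r)$ is universal, since whatever shapes the density may also alter the fluctuations. This happens for weakly confining potentials, where the density changes by a finite factor per spacing \cite{MCIN,BBP}. One would like to know whether a slowly varying density is enough, or whether an irregular weight can change the statistics and leave no trace in the density.

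The universality theorems for general $\beta$ start from conditions on the potential and on its equilibrium measure. This is true of local relaxation \cite{BEY}, of changes of variables \cite{Shch,BFG}, of the variational approach \cite{LS,EHL,CL}, and of the recent use of loop equations \cite{BH,HP}. For $\beta=2$, orthogonal polynomials give more. Lubinsky showed that, for a fixed weight which is positive and continuous at a point, universality follows from the behavior of the reproducing kernel on its diagonal \cite{Lub08}. He also proved universality in measure on the absolutely continuous part of a fixed compactly supported measure \cite{Lub12}. Eichinger, Luki\'c and Woracek characterized universality at a point for a fixed measure \cite{ELW}. The first of these results is the closest precedent of ours.

Here we answer the question for all $\beta>0$ and all weights, with arbitrary dependence on $N$. First, we show that slow variation of the mean density is necessary and sufficient for universal statistics in all but a vanishing fraction of the spectrum. The proof rests on the principle of density functional theory \cite{HK,CCL}: when two laws with the same density are compared, the external potential drops out. Second, we apply the criterion to a large class of weights whose density is not known, using the insensitivity of ratios to smooth displacements.

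\medskip
\emph{The density criterion} -- Fix $\beta>0$. For $x_1<\dots<x_N$ write $\Delta(x)=\prod_{i<j}(x_j-x_i)$, $s_k=x_{k+1}-x_k$ and $r_k=s_k/s_{k-1}$. The $\beta$-ensemble with weight $\nu=\nu_N$ is the law
\begin{equation}\label{ens}
P_N(\dd x)=Z^{-1}\Delta(x)^\beta\prod_{i=1}^N\nu(\dd x_i)
\end{equation}
on ordered configurations. Here $\nu$ is any finite measure on $\mathbb R$ with $0<Z<\infty$. We denote relative entropy by $H(\cdot|\cdot)$ and consider, more generally, laws $Q_N$ with $H(Q_N|P_N)=o(N)$. The main case is $Q_N=P_N$.

Let $\cN(J)$ be the number of levels in $J$, and let $\rho(J)=\E\,\cN(J)$, with expectations taken under $Q_N$. The energy with unfolded coordinate $u$ and the mean spacing there are
\[
\gamma(u)=\inf\{a:\rho(-\infty,a]\ge u\},\qquad \bar s(u)=\gamma(u+1)-\gamma(u).
\]
A function of $u\in(0,N)$ converges \emph{in measure} if, for every $\epsilon>0$, it is defined and within $\epsilon$ of its limit outside a set of length $o(N)$.

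Let $\Sine$ be the bulk limit of the Gaussian and circular ensembles \cite{VV,KS,Nak}, with unit density. We use two kinds of observables. The first is $\varphi(\xi)=\exp(-\sum_{a\in\xi}g(a))$, where $\xi$ is a point configuration and $g\ge0$ is Lipschitz with compact support. Its mean under $\Sine$ is $\langle\varphi\rangle$. The second is a function $f:(0,\infty)^p\to[0,1]$ of $p$ consecutive ratios, Lipschitz in their logarithms. Its mean under $\Sine$ seen from a typical level (the Palm law) is $\langle f\rangle$. These observables determine convergence in law of configurations and of ratios, respectively.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let the weights $\nu_N$ be arbitrary and let $H(Q_N|P_N)=o(N)$. The following are equivalent.}

(i) \emph{The mean density varies slowly: for every $t>0$,}
\begin{equation}\label{slow}
\frac{\gamma(u+t)-\gamma(u)}{\gamma(u)-\gamma(u-t)}\longrightarrow1\quad\text{in measure.}
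\end{equation}

(ii) \emph{For every $\varphi$, the configuration $\xi_u=\{(x_k-\gamma(u))/\bar s(u)\}$ satisfies $\E\,\varphi(\xi_u)\to\langle\varphi\rangle$ in measure.}

\noindent\emph{They imply that for every $f$, uniformly in deterministic coefficients $|\varepsilon_k|\le1$,}
\begin{equation}\label{ratio}
\E\,\Big|\frac1N\sum_k\varepsilon_k\big(f(r_k,\dots,r_{k+p-1})-\langle f\rangle\big)\Big|\longrightarrow0 .
\end{equation}

Condition (i) says that the ratio statistic of the \emph{mean} spectrum is that of a picket fence. It allows $\rho$ to be singular or atomic, and the mean spacing to change by a factor $e^{o(N)}$ across the spectrum. In (ii) the law of $\xi_u$ is taken at a fixed energy. Taking $\varepsilon_k=1$ in \eqref{ratio} shows that the histogram of ratios of a single sample converges in probability. Taking $\varepsilon_k$ to be the sign of the mean of the $k$th term gives the universal law at all but $o(N)$ indices.

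Throughout, $C$ denotes constants depending only on $\beta$ and on the observable. We often use the entropy inequality $\E_QX\le H(Q|P)+\log\E_Pe^X$.

\medskip
\emph{Number variance for an arbitrary weight} -- Put $U(x)=-2\log\Delta(x)$. For $x_i<x_j$, the integral of $(b-a)^{-2}$ over $-\Lambda<a<x_i$, $x_j<b<\Lambda$ equals $-\log(x_j-x_i)+\log(\Lambda/2)+o(1)$ as $\Lambda\to\infty$. Hence
\begin{equation}\label{energy}
U(x)=\iint_{-\Lambda<a<b<\Lambda}\frac{\cN(a,b]\,(\cN(a,b]-1)}{(b-a)^2}\,\dd a\,\dd b-N(N-1)\log\frac\Lambda2+o(1),
\end{equation}
uniformly for $x$ in a bounded set. Write $v(a,b)$ for the variance of $\cN(a,b]$ under $Q_N$, and $v_+=\max(v-\frac12,0)$.

\medskip
\noindent\textbf{Lemma 1.} \emph{For every weight,}
\begin{equation}\label{var}
\iint_{a<b}\frac{v_+(a,b)}{(b-a)^2}\,\dd a\,\dd b\le\frac4\beta\big(N\log2+H(Q_N|P_N)\big).
\end{equation}

\emph{Proof.} Given configurations $x,y$, sort their $2N$ levels and deal them alternately into configurations $x^*,y^*$. (That this rearrangement lowers a convex repulsive energy is known in optimal transport \cite{CDD}.) Let $D$ be the difference between the numbers of levels of $x$ and $y$ in $(a,b]$. For $x^*,y^*$ this difference is $0$ or $\pm1$, with the same parity. Thus \eqref{energy} gives
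\[
\mathcal D(x,y):=\log\frac{\Delta(x^*)\Delta(y^*)}{\Delta(x)\Delta(y)}=\iint_{a<b}\frac{\lfloor D^2/4\rfloor}{(b-a)^2}\,\dd a\,\dd b .
\]
Break ties in favor of $x$. On each of the at most $4^N$ interleaving patterns, the rearrangement is a permutation of coordinates, which preserves $\nu^{2N}$. Therefore $\E_{P_N\otimes P_N}e^{\beta\mathcal D}\le4^N$. The entropy inequality yields $\beta\,\E_{Q_N\otimes Q_N}\mathcal D\le N\log4+2H(Q_N|P_N)$. Finally $\E D^2=2v$, so that $\E\lfloor D^2/4\rfloor\ge v_+/2$. $\square$

\medskip
\emph{Estimates for the circular ensemble} -- We begin with a concentration inequality. It combines Maurey's use of the Pr\'ekopa--Leindler inequality \cite{Mau} with the strict convexity in the spacings exploited in \cite{EHL}.

\medskip
\noindent\textbf{Lemma 2.} \emph{Let $\pi$ be a probability density on a convex set, and let $s_1,\dots,s_\ell$ be positive affine functions there such that $\pi/\prod s_k^\beta$ is log-concave. Suppose that $|F(x)-F(x')|\le\sum_k\min(1,|z_k|)$, where $z_k=\log(s_k(x)/s_k(x'))$. Then $F$ differs from its median by $t$ or more with probability at most $4e^{-\beta t^2/5\ell}$.}

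\emph{Proof.} We have $\pi(\frac{x+x'}2)\ge\sqrt{\pi(x)\pi(x')}\prod_k\cosh^\beta(z_k/2)$ and $\log\cosh(z/2)\ge\min(1,|z|)^2/10$. If $|F(x)-F(x')|\ge t$, the product is at least $e^{\beta t^2/10\ell}$ by Cauchy--Schwarz. For two sets on which the values of $F$ are $t$ apart, the Pr\'ekopa--Leindler inequality therefore bounds the product of their probabilities by $e^{-\beta t^2/5\ell}$. Take one of them to be a side of the median. $\square$

\medskip
Let $\cC$ be the circular ensemble of $n$ levels on $\mathbb R/K\mathbb Z$. Its density with respect to the uniform probability is $\Delta_c^\beta/Z_n$, where $\Delta_c=\prod_{i<j}|2\sin(\pi(x_i-x_j)/K)|$. We write $\theta_ax$ for the periodic configuration seen from $a$. Three known facts will be used.
\begin{itemize}
\item As $K\to\infty$ with $n/K\to1$, the law $\cC$ converges to $\Sine$ \cite{KS,Nak}.
\item The number of levels in any arc has variance at most $C\log(2+n)$ \cite[Theorem 1]{NV}.
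\item For simple stationary point processes whose densities converge to that of the limit, convergence in law is equivalent to convergence of the Palm laws \cite{Kal}.
\end{itemize}

Label the spacings cyclically from a uniformly chosen level. Their density satisfies the hypothesis of Lemma~2 for any subset of the spacings, because $\log\sin s$ and $\log(\sin s/s)$ are concave on $(0,\pi)$. This has two consequences. First, under the Palm law of $\Sine$, a sum of $\ell$ shifts of a bounded local Lipschitz function of the $\log s_k$ has variance $O(\ell)$. So this law, and hence $\Sine$, is ergodic. Second, the cyclic average of such a function is within any given distance of its $\Sine$ value, except with probability $e^{-cK}$. These averages describe the Palm law of the sample $x$ rotated at random. By the third fact, for bounded vaguely continuous $\psi$, $\epsilon>0$ and large $K$,
\begin{equation}\label{field}
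\cC\Big(\Big|\frac1K\int_0^K\psi(\theta_ax)\,\dd a-\langle\psi\rangle\Big|>\epsilon\Big)\le e^{-cK},\qquad c=c(\psi,\epsilon)>0 .
\end{equation}

We need a similar bound with arbitrary coefficients. Put $\bar\varphi=\varphi-\langle\varphi\rangle$, and let $F$ be one of
\begin{equation}\label{F}
\text{(a)}\quad\sum_k\varepsilon_k\big(f(r_k,\dots,r_{k+p-1})-\langle f\rangle\big),\qquad
\text{(b)}\quad\int_0^K\varepsilon(a)\,\bar\varphi(\theta_ax)\,\dd a ,
\end{equation}
where $|\varepsilon|\le1$. In (a) the levels are ordered in $(0,K]$, and the spacing across the origin is not used. With $d_{ij}$ the circular distance between levels, let $W=\sum_{i,j}\max(2-d_{ij},0)\ge2n$. If the circle is cut into cells of lengths in $[\frac12,1]$, holding $n_1,n_2,\dots$ levels, then $\sum n_k^2\le W\le C\sum n_k^2$.

\medskip
\noindent\textbf{Lemma 3.} \emph{For each observable and $\delta>0$ there are $c,K_0>0$ such that $\cC(|F|>\delta W)\le e^{-cK}$ for all $\varepsilon$, whenever $K\ge K_0$ and $|n-K|\le K^{3/4}$.}

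\emph{Proof.} (a) With cyclic labels, $F$ has mean $o(n)$ uniformly in $\varepsilon$, and Lemma~2 applies to $F/C$. Labeling from the origin multiplies the density of the spacings by $ns_n/K\le n$, which does not affect an exponential bound.

(b) We use the opposite deformations of Fr\"ohlich and Pfister \cite{FP}, applied to $\Sine$ in \cite{AS}, at many places at once. Define
\[
\psi(\xi)=\sup_{|s|\le\tau}\Big|\frac1{2\tau}\int_{-\tau}^{\tau}\bar\varphi(\theta_{s+t}\xi)\,\dd t\Big| .
\]
By the ergodic theorem we can fix $\tau$ with $\langle\psi\rangle<\delta/8$. Let $g$ vanish outside $[-R_0,R_0]$. For small $\omega>0$, choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ for $|a|\le2\tau+R_0$, supported in some $(-R/2,R/2)$, and such that
\[
\|\chi'\|_\infty+\|\chi'\|_2^2+\int|k|\,|\hat\chi(k)|^2\dd k\le\omega .
\]
A sufficiently dilated logarithmic cutoff has these properties.

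Put $J=\lfloor K/R\rfloor$ and $u_j=u+jK/J$, for $0\le j<J$ and $u\in[0,K/J)$. Let
\[
F_u=\sum_j\varepsilon(u_j)\bar\varphi(\theta_{u_j}x),\qquad
Y_u=\sum_j\sum_{i,i'}\frac{(\chi(x_i-u_j)-\chi(x_{i'}-u_j))^2}{d_{ii'}^2},
\]
where the terms $i=i'$ mean $\chi'(x_i-u_j)^2$. Then $F=\int F_u\,\dd u$. By Plancherel's formula, $\int Y_u\,\dd u\le\sum_{i,i'}w(d_{ii'})$ with $w(t)=C\int|\hat\chi|^2\min(k^2,t^{-2})\,\dd k$. This function decreases, and $w(0)+\int_0^\infty w\le C\omega$. Grouping the levels in cells gives $\int Y_u\,\dd u\le C\omega W$.

We next bound the probability of
\[
\Omega_u=\Big\{|F_u|\ge\sum_j\psi(\theta_{u_j}x)+\frac{\delta J}4,\quad Y_u\le\sqrt\omega\,J\Big\}.
\]
For $\sigma$ uniform in $[-\tau,\tau]^J$, let $T_\sigma$ move every level by the diffeomorphism $a\mapsto a+\sum_j\sigma_j\chi(a-u_j)$. If $x'=T_\sigma x$, then $F_u(x)=\sum_j\varepsilon(u_j)\bar\varphi(\theta_{u_j+\sigma_j}x')$. For fixed $x'$ the terms are independent, and the absolute value of the mean of the $j$th term is at most $\psi(\theta_{u_j}x)$, whatever $\sigma$ is. Hoeffding's inequality and Fubini's theorem give
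\[
\E_\sigma\,\cC(T_\sigma\Omega_u)\le2e^{-\delta^2J/8}.
\]
Let $p_\sigma(x)$ be the density of $\cC$ at $T_\sigma x$ times the Jacobian. The identity $\sin(A+B)\sin(A-B)=\sin^2A-\sin^2B$ and the disjointness of the supports show that $\sqrt{p_\sigma p_{-\sigma}}\ge e^{-C\tau^2Y_u}p_0$ for small $\omega$. Hence $\cC(T_\sigma\Omega_u)+\cC(T_{-\sigma}\Omega_u)\ge2e^{-C\tau^2\sqrt\omega J}\cC(\Omega_u)$. For small enough $\omega$ we obtain $\cC(\Omega_u)\le2e^{-\delta^2J/16}$.

Suppose now that $|F|>\delta W$. Then $|F|>\delta K$, and $W<K/\delta$ because $|F|\le K$. By \eqref{field} we may also assume $\int\psi(\theta_ax)\,\dd a\le\delta K/4$. The first condition in $\Omega_u$ then holds for a fraction at least $\delta/2$ of the values of $u$. The second fails for a fraction at most $C\sqrt\omega/\delta\le\delta/4$. So $x\in\Omega_u$ for a fraction at least $\delta/4$ of the values of $u$, an event of probability at most $8\delta^{-1}e^{-\delta^2J/16}$. $\square$

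\medskip
\emph{Comparison at fixed density} -- We assume (i), and write $Q,P$ for $Q_N,P_N$. We cut the spectrum into long windows and replace the levels in each window by a circular ensemble, in such a way that $\rho$ is preserved exactly. A large parameter $L$ is fixed, $M=L^3$, and $N$ is large in terms of $L$. The constants $C$ do not depend on $L$.

\smallskip
\noindent\textbf{1. Blocks.} Apply \eqref{slow} along a fine grid and use the monotonicity of $\gamma$. For $u$ outside a set of length $o(N)$, the affine map sending $\gamma(u),\gamma(u+M)$ to $0,M$ then sends $\gamma(u+t)$ to $t+o(1)$, uniformly for $-1\le t\le M+1$. Choosing $u$ in a suitable class modulo $M$, we get blocks $B=[\gamma(u),\gamma(u+M)]$ with disjoint interiors, which carry all but $o(N)$ of the mass of $\rho$. We use the affine coordinate in each block. There is $\eta=\eta_N\to0$ such that
\begin{equation}\label{flat}
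\big|\rho(J)-|J|\big|\le\eta\quad\text{for all intervals }J\subset[0,M].
\end{equation}

Condition $Q$ on an event of probability at least $1-N^{-2}$ on which the levels, the inverse spacings and $\dd Q/\dd P$ are bounded by a constant depending on $N$. This preserves $H(Q|P)=o(N)$ and \eqref{flat}, after enlarging $\eta$, and does not affect the conclusions. From now on $\rho$ and $v$ refer to the conditioned law, which has a bounded density with respect to $\nu^N$.

Let $A_B=M+\iint_{0<a<b<M}v_+(b-a)^{-2}$. The integral is invariant under affine maps, so Lemma~1 gives $\sum_BA_B\le CN$. We discard the blocks with $A_B>LM$. They carry mass at most $CN/L$.

\smallskip
\noindent\textbf{2. Windows.} Let $p_B$ be the mean number of ordered pairs of levels in $[3,M-3]$ at distance at most $1$, equal pairs included. By \eqref{flat},
\begin{equation}\label{pairs}
p_B\le\int_2^3\dd t\int_0^{M-t}\E\,\cN(a,a+t]^2\,\dd a\le CA_B .
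\end{equation}
Put $\Gamma(t)=\int v(a,a+t)\,\dd a$, integrated over $[a,a+t]\subset[3,M-3]$. Then $\Gamma(t)\le tp_B$ for $t\le1$, and $\int_1^\infty\Gamma(t)t^{-2}\dd t\le A_B$.

Draw $K\in[L,L^2]$ with density $1/(K\log L)$, and a grid of step $K$ with uniform offset. The windows are the grid intervals $I=(y,y+K]$ contained in $[3,M-3]$. Write $v(I)=v(y,y+K)$ and set
\[
b_I=1+v(I)+\int_0^K\big[v(y,y+t)+v(y+K-t,y+K)\big]\frac{K^{1/2}}{t^{3/2}}\,\dd t .
\]
The average of $\sum_{I\subset B}b_I$ over the offset and $K$ is at most
\[
\frac ML+\frac C{\log L}\int_0^\infty\frac{\Gamma(t)\,\dd t}{t^{3/2}\max(t,L)^{1/2}}\le\frac{CA_B}{\log L}.
\]
Call $y$ regular if $\rho[y-t,y+t]\le Mt$ for all $0<t\le1$. By the Hardy--Littlewood maximal inequality, the irregular points of $[3,M-3]$ have measure at most $C$. The grid meets them with probability at most $C/L$. In each block we can thus fix a grid such that all endpoints of windows are regular and $\sum_{I\subset B}b_I\le CA_B/\log L$. In particular
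\begin{equation}\label{budget}
\sum_Ib_I\le\frac{CN}{\log L}.
\end{equation}
There are at most $N/L$ windows, and the mass outside them is at most $CN/L+o(N)$.

\smallskip
\noindent\textbf{3. Resampling.} In a window $I$ put $n=\cN(I)$. Since $A_B\le L^4$, we have $\E n^2\le CL^4$. Let $G$ be the event $n\le L^9$, and define a probability measure on $I$ by
\[
m(J)=\E[\cN(J);G]\,/\,\E[n;G].
\]
Since $\E[n;G^c]\le CL^{-5}$,
\begin{equation}\label{dom}
m\le(1+CL^{-6})\,\rho/K .
\end{equation}
Let $\mathcal A$ be the $\sigma$-field generated by the numbers $n$ in all windows, by the levels outside the windows, and by the levels in windows where $G$ fails. We define a law $Q'$ which agrees with $Q$ on $\mathcal A$. Given $\mathcal A$, independently in each window where $G$ holds, draw $n$ points from the circular ensemble on $\mathbb R/\mathbb Z$, conditioned to be at mutual distances at least $\sqrt\eta$. Map them to $I$ by the quantile function of $m$. For large $N$ the conditioning has probability at least $\frac12$, for all $n\le L^9$. By rotation invariance each new level has law $m$. Therefore \emph{$Q'$ has exactly the same mean density as $Q$.} Primes will refer to $Q'$.

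By \eqref{flat} and \eqref{dom}, every closed arc $J$ of $I$, viewed as a circle, has $m(J)\le(1+CL^{-6})(|J|+2\eta)/K$. The quantile map thus multiplies each circular distance between the drawn points, measured as a fraction of the circle, by a factor at least $1-CL^{-6}$. By concavity of the sine,
\begin{equation}\label{loss}
\log\Delta_c(\text{new levels})\ge\log\Delta_c(\text{drawn points})-CL^{-6}n^2 .
\end{equation}
This separation and the regularity of the endpoints make all the logarithmic energies below integrable under both laws.

For $a\in I$ define
\[
h(a)=1_G\big(\cN(y,a]-n\,m(y,a]\big),\qquad\lambda(a)=\frac1{a-y}+\frac1{y+K-a},
\]
and put $h=0$ outside the windows. Then $\E h=0$ and $\E'[h|\mathcal A]=0$. We claim that $q=\E h^2$ and $q'=\E'h^2$ satisfy
\begin{equation}\label{hardy}
\int_Iq\lambda+\Big(\int_I\sqrt q\,\lambda\Big)^2\le Cb_I,\qquad\int_Iq'\lambda\le C\log^2L .
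\end{equation}
By symmetry it suffices to treat the first term of $\lambda$. Center $\cN(y,a]$ and $n$ at their means given $G$. This leaves $h$ unchanged and gives $q(a)\le2v(y,a)+2m(y,a]^2v(I)$. Moreover $m(y,y+t]\le4t/K$ for $t\ge1$, and $m(y,y+t]\le2\min(Mt,2)/K$ for $t\le1$. As $M\le K^3$, it follows that
\[
\int_0^Kq(y+t)K^{1/2}t^{-3/2}\,\dd t\le Cb_I .
\]
This and the Cauchy--Schwarz inequality prove the first bound. The variance bound for the circular ensemble gives $q'\le C\log L$. We also have $q'(y+t)\le L^{18}m(y,y+t]\le L^{21}t$. Integrating the smaller of the two proves the second bound.

\smallskip
\noindent\textbf{4. Energy.} Let $U_I$ be the energy $U$ of the levels in $I$ alone. Since the densities agree, \eqref{energy} gives $(\E'-\E)U=\iint_{a<b}(v'-v)(b-a)^{-2}$. Apply the same formula to the levels in each window, subtract, and use $v'\ge0$ for the intervals which contain just one endpoint of that window. We obtain
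\begin{equation}\label{cross}
(\E'-\E)\Big(U-\sum_IU_I\Big)\le\iint^{*}\frac{v'-v}{(b-a)^2}\,\dd a\,\dd b+\sum_Ib_I ,
\end{equation}
where the star restricts the integral to pairs $a<b$ not in the same window.

For such a pair, $\cN(a,b]-h(b)+h(a)$ is $\mathcal A$-measurable. Under $Q'$, the variables $h(a)$ and $h(b)$ are conditionally independent and centered. Hence
\[
v'\le\big(\sqrt v+\sqrt{q(a)}+\sqrt{q(b)}\big)^2+q'(a)+q'(b).
\]
Use $\sqrt v\le\sqrt{v_+}+1$. For $0<\alpha<1$ this gives
\[
v'-v\le2\alpha v_++z(a)+z(b),\qquad z=3q/\alpha+2\sqrt q+q' .
\]
For $a\in I$ we have $\int_{b\notin I}(b-a)^{-2}\dd b=\lambda(a)$. Take $\alpha=(\log L)^{-1/2}$. Then \eqref{var}, \eqref{budget} and \eqref{hardy} bound the right side of \eqref{cross} by $CN/\sqrt{\log L}$.

Next we close each window into a circle. Put $U_I^c=-2\log\Delta_c$ and $\kappa(t)=\log(2\sin(\pi t/K)/t)$. Up to a constant, $\kappa(t)-\log(1-t^2/K^2)$ is a fixed smooth function of $t/K\in[-1,1]$. Thus $|\kappa^{(j)}(t)|\le C(K-|t|)^{-j}$ for $j=1,2$, so that
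\[
|\kappa'*m|(a)+\int_I|\kappa''(a-b)|\,\dd b\le C\lambda(a).
\]
On $G$ the counting measure in $I$ is $nm+\dd h$. Integration by parts gives
\[
U_I-U_I^c=n^2\!\iint\kappa(a-b)\,m(\dd a)m(\dd b)-n\kappa(0)-2n\int_Ih\,(\kappa'*m)-\iint h(a)h(b)\kappa''(a-b)\,\dd a\,\dd b .
\]
There are no boundary terms, because $h$ vanishes at least linearly at the regular endpoints.

The first two terms have the same law under $Q$ and $Q'$. The third has mean zero under $Q'$. Under $Q$ we may replace $n$ in it by $n-\E n$, so its mean is bounded in absolute value by $C\sqrt{v(I)}\int\sqrt q\,\lambda\le Cb_I$. The last term is bounded by $C\int h^2\lambda$. On $G^c$ the window is unchanged. Altogether,
\begin{equation}\label{en}
(\E'-\E)\Big(U-\sum_I1_GU_I^c\Big)\le\frac{CN}{\sqrt{\log L}} .
\end{equation}

\smallskip
\noindent\textbf{5. Entropy.} Let $S(Q)=\int\log(\dd Q/\dd\nu^N)\,\dd Q$, so that $H(Q|P)=S(Q)+\frac\beta2\E U+\log Z$. Both $Q$ and $Q'$ have bounded densities, so $S(Q)$ and $S(Q')$ are finite. From $H(Q'|P)\ge0$ we get
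\begin{equation}\label{varp}
S(Q)-S(Q')+\tfrac\beta2(\E-\E')U\le H(Q|P).
\end{equation}
By the chain rule, $S(Q)-S(Q')$ is the mean difference of the conditional entropies given $\mathcal A$, taken with respect to products of $\nu$. Replacing $\nu$ by $m$ in each window changes both means by the same finite number, $\sum_I\E[n;G]\int\log(\dd m/\dd\nu)\,\dd m$. This is the step at which the weight disappears.

Let $Q_I$ and $Q_I'$ be the conditional laws, given $\mathcal A$, of the randomly labeled levels in $I$. Relative entropy with respect to a product measure is superadditive, and it is additive for $Q'$. Define $\Phi(\mu)=H(\mu|m^n)-\beta\E_\mu\log\Delta_c$. Then \eqref{en} and \eqref{varp} yield
\begin{equation}\label{main}
\sum_I\E\big[\Phi(Q_I)-\Phi(Q'_I);G\big]\le H(Q|P)+\frac{CN}{\sqrt{\log L}} .
\end{equation}

\medskip
\emph{Large-$N$ limit} -- We now complete the proof of Theorem~1. Fix an observable and $\delta>0$. Take $c,K_0$ from Lemma~3 and let $L\ge K_0$. In each window, let $F_I$ be a functional \eqref{F} with $\mathcal A$-measurable coefficients, and let $W_I$ be the corresponding $W$. Put $\Psi_I=\max(|F_I|-\delta W_I,0)$ if $|n-K|\le K^{3/4}$, and $\Psi_I=0$ otherwise. Since $\Psi_I\le2K$, Lemma~3 gives $\E_\cC\,e^{c\Psi_I/2}\le2$.

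At fixed $L$, the functions $e^{c\Psi_I/2}\Delta_c^\beta$ with $n\le L^9$ are bounded and equicontinuous. Indeed, ratios are discontinuous only where $\Delta_c$ vanishes. By \eqref{flat}, the integral of such a function against $(\rho|_I/K)^n$ is at most $3Z_n$ for large $N$. The entropy inequality and \eqref{dom} then give, on $G$,
\[
\Phi(Q_I)\ge\tfrac c2\,\E[\Psi_I|\mathcal A]-\log(3Z_n)-CL^{-6}n .
\]
Relative entropy does not increase under the quantile map, so \eqref{loss} gives
\[
\Phi(Q'_I)\le-\log Z_n+\log2+CL^{-6}n^2 .
\]
Insert these bounds in \eqref{main} and recall that $\E n^2\le CL^4$. We find $c\sum_I\E\Psi_I\le CN/\sqrt{\log L}+o(N)$.

By \eqref{pairs}, $\sum_I\E W_I\le CN$. When $|n-K|>K^{3/4}$ we have $|F_I|\le n+K\le CK^{-1/2}(n-K)^2$. By \eqref{budget} these cases contribute at most $CN/\sqrt L$. Therefore
\begin{equation}\label{end}
\limsup_{N\to\infty}\frac1N\sum_I\E|F_I|\le C\delta+\frac C{c\sqrt{\log L}}+\frac C{\sqrt L},
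\end{equation}
uniformly in the coefficients. The right side tends to zero when $L\to\infty$ and then $\delta\to0$.

To prove \eqref{ratio}, use (a). The index of the first level in a window is $\mathcal A$-measurable, so the given $\varepsilon_k$ define admissible coefficients. The mean number of terms not contained in a single window is at most $CN/L+o(N)$.

To prove (ii), use (b). Let $\varepsilon(a)$ be the sign of $\E\bar\varphi(\theta_ax)$, and zero within $R_0$ of the ends of the window, so that periodization has no effect. In a block starting at $u_0$, we have $\gamma(u_0+a)=a+o(1)$ and $\bar s(u_0+a)=1+o(1)$. As $g$ is Lipschitz, \eqref{flat} gives $\E\varphi(\xi_{u_0+a})=\E\varphi(\theta_ax)+o(1)$. Hence \eqref{end} implies (ii).

Conversely, assume (ii), and let $\rho_u$ be the mean density of $\xi_u$. Jensen's inequality applied to $\epsilon g$, with $\epsilon\to0$ after $N\to\infty$, shows that $\int g\,\dd\rho_u\ge\int g-o(1)$ in measure. Thus $\rho_u(0,t)\ge t-o(1)$ and $\rho_u(t,1)\ge1-t-o(1)$ for $0<t<1$. By definition, $\rho_u(-\infty,0]\ge u$ and $\rho_u(-\infty,1)\le u+1$. It follows that $(\gamma(u+t)-\gamma(u))/\bar s(u)\to t$ in measure. This gives \eqref{slow} for $t\le\frac12$, and then for all $t$ by subdivision into equal steps. Theorem~1 is proved.

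\medskip
\emph{Applications} -- The exact density is seldom known for general $\beta$. The freedom to take $Q_N\neq P_N$ gets around this difficulty. A random translation by many spacings smooths the density and leaves the ratios unchanged, so one only has to bound its cost in entropy.

\medskip
\noindent\textbf{Theorem 2.} \emph{Suppose that there are $o(N)$ disjoint intervals which contain, on average under $P_N$, all but $o(N)$ levels. Suppose that on each of them $\nu_N$ has a density within a factor $e^{\pm\delta_N}$ of a log-concave function, where $\delta_N\to0$. Then \eqref{ratio} holds for $P_N$.}

\emph{Proof.} We first treat $n$ levels with an arbitrary log-concave weight $e^{-V}$, which may depend on $n$. Normalize so that $\min V=V(0)=0$ and $\{V\le n\}$ has length one. Convexity gives $V(a)\ge n|a|$ for $|a|>1$. Placing the levels in evenly spaced subintervals of $\{V\le n\}$ gives $Z\ge e^{-Cn^2}$. Let
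\[
X=\tfrac12\sum_iV(x_i)+\beta\sum_{i<j}\log^+\frac1{x_j-x_i}.
\]
Then $\E e^X\le Z^{-1}(\int(1+|a|)^{\beta n}e^{-V/2}\dd a)^n\le e^{Cn^2}$, so $\E X\le Cn^2$. Consequently, for $A\ge1$ and intervals $J$ of length below $\frac12$,
\begin{equation}\label{apriori}
\rho\{V>An\}\le\frac{Cn}A,\qquad\rho(J)\le1+\frac{Cn}{\sqrt{\log(1/|J|)}} .
\end{equation}

Take $A=(\log n)^{1/10}$ and $\tau_0=A^2/n$. The interval $\{V\le An\}$ has length between $1$ and $A$. Let $J_k$ be this interval shortened by $k/A$ at both ends. By \eqref{apriori}, $J_5$ carries mass $n-o(n)$. By convexity, $|V'|\le A^2n$ on $J_1$. Choose a smooth $0\le\chi\le1$, supported in $J_2$, equal to $1$ on $J_3$, with $|\chi'|\le2A$.

Let $P^\tau$ be the image of $P$ under $a\mapsto a+\tau\chi(a)$, for $|\tau|\le\tau_0$. In $H(P^\tau|P)+H(P^{-\tau}|P)$ the terms of first order in $\tau$ cancel. The Vandermonde factor and the Jacobian contribute at most $Cn^2\tau_0^2A^2=CA^6$. The potential contributes
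\[
\int\big[V(a+\tau\chi)+V(a-\tau\chi)-2V(a)\big]\rho(\dd a)\le\tau_0\,V''(J_1)\sup_{|J|=2\tau_0}\rho(J)\le\frac{CA^4n}{\sqrt{\log n}} .
\]
Let $Q$ be the mixture of the $P^\tau$ with the symmetric triangular density on $[-\tau_0,\tau_0]$. Convexity of entropy gives $H(Q|P)=o(n)$.

On $J_4$, the mean density $\tilde\rho$ of $Q$ is the convolution of $\rho$ with this triangle. It has mass $n-o(n)$ there, and $\int_{J_4}|\tilde\rho'|\le2n/\tau_0$. Put $\rho_0=nA^{-3/2}$. The part of $J_4$ where $\tilde\rho<2\rho_0$ has mass at most $2n/\sqrt A$. The total variation of $\log\max(\tilde\rho,\rho_0)$ on $J_4$ is also at most $2n/\sqrt A$. So for fixed $t$, and $u$ outside a set of length $o(n)$, the density $\tilde\rho$ is constant up to a factor $1+o(1)$ between its quantiles $u-t$ and $u+t$. Thus $Q$ satisfies (i), and hence \eqref{ratio}. Ratios of levels in $J_3$ are unchanged by the displacement, so $P$ satisfies \eqref{ratio} too. Since the sequence of weights was arbitrary, the left side of \eqref{ratio} is bounded by some $\epsilon(n)\to0$, uniformly over log-concave weights.

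In the general case, condition on the levels outside the intervals and on the numbers $n_j$ inside them. Let $F$ be the sum in \eqref{ratio}, without the factor $1/N$, restricted to terms whose levels lie in one interval. On average this omits $o(N)$ terms. Let $\pi$ be the conditional law computed with the log-concave approximations of the weight. Under $\pi$, given all other levels, those in the $j$th interval form a $\beta$-ensemble with a log-concave weight, because $\log|a-x_i|$ is concave on either side of $x_i$. Hence $\E_\pi|F|\le\sum_jn_j\epsilon(n_j)=o(N)$, uniformly in the conditioning. Lemma~2 now gives $\pi(|F|>\delta N)\le e^{-cN}$ for each $\delta>0$ and large $N$. The true conditional law is at most $e^{2N\delta_N}\pi$, which proves the theorem. $\square$

\medskip
Theorem~2 includes the Gaussian ensembles, so the limit is the distribution $P(r)$ studied in \cite{ABGR}. It also allows $o(N)$ separate bands, hard walls or jumps, with arbitrary positions and sizes.

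It covers the weight $e^{-NV}$ for every locally absolutely continuous $V$ with $V(a)/\log|a|\to\infty$. In that case all but $o(N)$ levels lie in a fixed interval \cite[Section 2.6]{AGZ}. Choose a step function $\sigma$ there with $\|V'-\sigma\|_1\le\delta^2$, and subdivide its steps so that $N\int|V'-\sigma|\le\delta$ on each piece. This gives $\delta N+O_\delta(1)$ pieces on which $NV$ is within $\delta$ of an affine function. Then let $\delta\to0$ slowly.

The bound $o(N)$ on the number of pieces is optimal. Fix $k\ge2$, and let $\nu_N$ be uniform on $N/k$ intervals of equal width. If the width is small enough, each interval holds exactly $k$ levels with high probability. Two ratios out of every $k$ are then close to $0$ or $\infty$.

\medskip
\emph{Conclusion} -- For ensembles of the form \eqref{ens}, and outside a vanishing fraction of the spectrum, the condition under which the density cancels in a ratio already forces the fluctuations to be universal. No weight can change the local statistics of a positive fraction of the levels unless the mean density shows structure on the scale of one spacing. The argument gives no rate of convergence and says nothing about a prescribed exceptional energy. It also does not show that a given many-body Hamiltonian is close in entropy to such an ensemble. A natural next question is whether the local density still determines the statistics when it varies by a finite factor per spacing.

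\end{document}
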